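\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vep}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cv}{\widehat{\mathrm{cv}}_\alpha}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\op}{o_{\rm p}}
\newcommand{\T}{\top}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{Condition}{Condition}
\renewcommand{\theCondition}{C\arabic{Condition}}
\allowdisplaybreaks

\title{\bf\Large A short proof of size control and consistency for a
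high-dimensional functional white noise test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Jiang, Qiao and Yang (2026) test a high-dimensional functional time
series for white noise by comparing its largest sample cross-autocovariance,
over a fixed number of lags, with a multiplier bootstrap quantile. They prove
asymptotic size control and consistency under exponential $\alpha$-mixing,
sub-Gaussian H\"older increments, nondegenerate variances, a regular kernel and
a rate condition on the errors in the input curves. We give a short proof of
both theorems under these assumptions. It rests on one Lindeberg inequality,
which we prove directly. Applied to the data, the inequality gives the Gaussian
approximation. Applied conditionally on two independent draws of the
multipliers, it gives the validity of the bootstrap. The proof needs no
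blocking, no Bernstein inequality for mixing sequences and no analysis of a
long-run covariance estimator. It covers bandwidths $b_n\asymp n^\rho$ for every
$\rho\in(0,1)$, whereas the original range lies inside $(0,1/3)$. The dimension
$p$ must satisfy $\log p=o(n^\iota)$ for an explicit $\iota>0$.
\end{abstract}

\noindent\textbf{\textit{Keywords: }}$\alpha$-mixing; Gaussian approximation;
High-dimensional functional time series; Lindeberg method; Multiplier bootstrap;
White noise test

\section{Introduction}

A high-dimensional functional time series records $p$ curves at each of $n$
dates,
\[
\vep_t(\cdot)=\{\vep_{t,1}(\cdot),\ldots,\vep_{t,p}(\cdot)\}^{\T},
\qquad t=1,\ldots,n,
\]
on a compact interval $\cU$, with $p$ possibly far larger than $n$. Before a
model is fitted to such data, and again when its residuals are examined, one
asks whether any serial correlation is present. \citet{CJQY} answer this
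question with a supremum-type test that tolerates estimation error in the
curves. Their main result, Theorem~1, states that its size converges to the
nominal level when $\log p$ grows more slowly than some power of $n$. Their
Theorem~2 gives consistency against local alternatives. The test has a scalar
predecessor in \citet{CYZ}. Other inference problems for data of this kind are
studied by \citet{ZD} and \citet{BD}.

Such tests rely on Gaussian approximation for maxima, developed for independent
vectors by \citet{CCK13}. The extensions to time series fall mainly into two
groups. The first assumes physical dependence \citep{ZW,ZC}, where sharp rates
are now known \citep{JPW}. The second assumes $\beta$-mixing \citep{CCK19} or
$\alpha$-mixing \citep{CCW}. Of these results, only the last covers the
dependence allowed by \citet{CJQY}.

The only proof of the two theorems that we know is the original one. It uses or
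adapts three results of \citet{CCW}: their Gaussian approximation theorem, a
tail inequality for mixing sums, and a uniform rate for kernel estimators of the
long-run covariance. It also discretizes the statistic, its Gaussian analogue
and its bootstrap analogue separately, by means of a new chaining lemma and a
Fernique-type inequality. Finally, it bounds seven types of cross terms that
sample centering creates in the covariance estimator.

We prove both theorems, under the original assumptions, without these
ingredients. There are three simplifications.

First, the Gaussian approximation is proved directly (Lemma~\ref{lem.swap}). We
replace the observations one at a time by a Gaussian sequence with the same
covariances. Each replacement only separates a past from a future, which is what
$\alpha$-mixing controls. The covariance between two dates appears twice, with
opposite signs, and the two contributions nearly cancel. Lindeberg's method
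without blocks for mixing sequences goes back to \citet{Rio}; see also
\citet{Neumann}. Gaussian sequences with matching covariances are used by
\citet{ZC} and, in a Lindeberg argument for $m$-dependent vectors, by
\citet{BKR}. We use the smooth maximum as in \citet{Chatterjee} and
\citet{CCK13}.

Second, we never study the long-run covariance estimator. The original proof
conditions on the data, which makes the bootstrap sum Gaussian but leaves a
covariance that is quartic in dependent observations. We condition on the
multipliers. The bootstrap sum is then a weighted mixing sum, to which
Lemma~\ref{lem.swap} applies again, and its covariances are just quadratic forms
in Gaussian variables. To recover a statement conditional on the data, we use two
independent replicates. That device is due to \citet{Hoeffding}. Its role in
bootstrap theory is explained by \citet{BK19}, and \citet{BK16} use joint limits
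of replicates for dependent multipliers. This step also widens the bandwidth
range to all $\rho\in(0,1)$.

Third, we discretize the individual curves, once. On a fine enough grid the
triangle inequality then controls the statistic and its bootstrap version
together, so no sum and no Gaussian process has to be chained.

Section~\ref{sec.frame} describes the test and states the theorems, and
Section~\ref{sec.disc} discusses their scope. Appendix~\ref{app.A} derives the
theorems from three lemmas, which are proved in Appendix~\ref{app.B}.

{\it Notation}. Let $[q]=\{1,\ldots,q\}$, and let $I(\cdot)$ be the indicator
function. For vectors and matrices, $|\cdot|$ is the largest absolute entry and
$\langle\cdot,\cdot\rangle$ is the entrywise inner product. The operator and
Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$, and
$\|\cdot\|_\infty$ is the supremum norm of a function. For a random variable
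$Z$, $\|Z\|_q$ is the $L^q$ norm and
$\|Z\|_{\psi_r}=\inf\{x>0:\bbE\exp(|Z/x|^r)\le2\}$. We write $x\lesssim y$ if
$x\le Cy$, where $C$ depends only on $L$, $\cU$ and the constants in the
assumptions below, and $x_n\ll y_n$ if $x_n/y_n\to0$.

\section{The testing framework}\label{sec.frame}

\subsection{Methodology}

We recall the procedure of \citet{CJQY} in compact notation. The series
$\{\vep_t(\cdot)\}$ is centered and weakly stationary, and the null hypothesis
$H_0$ says that it is uncorrelated at every nonzero lag. The available curves are
$\hat\vep_t=\vep_t+\delta_t$, where $\delta_t$ is an error caused, for example,
by smoothing or by fitting a model.

Fix an integer $L\ge1$ and put $N=n-L$. We collect a lag, two components and two
arguments in one index $a=(\ell,j,k,u,v)\in\cA:=[L]\times[p]^2\times\cU^2$, and
set
\[
\Sigma(a)=\bbE\{\vep_{t,j}(u)\vep_{t+\ell,k}(v)\}.
\]
Thus $\Sigma\equiv0$ under $H_0$. For a kernel $\cW$ and a bandwidth $b_n$, draw
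multipliers
\[
w=(w_1,\ldots,w_N)^{\T}\sim\mathcal N(0,\Xi),\qquad \Xi_{st}=\cW\{(s-t)/b_n\},
\]
independently of all the curves. The procedure presupposes that $\Xi$ is
positive semi-definite. For two sequences of curves $x$ and $y$, with sample
means $\bar x$ and $\bar y$ over $t\in[n]$, define
\begin{gather*}
\eta_t^{xy}(a)=\{x_{t,j}(u)-\bar x_j(u)\}\{y_{t+\ell,k}(v)-\bar y_k(v)\},\\
\Sigma^{xy}(a)=\frac1{n-\ell}\sum_{t=1}^{n-\ell}\eta_t^{xy}(a),\qquad
g^{xy}(a)=\frac1{\sqrt N}\sum_{t=1}^Nw_t\{\eta_t^{xy}(a)-\bar\eta^{xy}(a)\},
\end{gather*}
where $\bar\eta^{xy}=N^{-1}\sum_{t=1}^N\eta_t^{xy}$. The statistic, its bootstrap
version and the critical value at a fixed level $\alpha\in(0,1)$ are
\[
T_n=\sqrt n\,\|\Sigma^{\hat\vep\hat\vep}\|_\infty,\qquad
T_n^*=\|g^{\hat\vep\hat\vep}\|_\infty,\qquad
\cv=\inf\{x>0:\bbP^*(T_n^*>x)\le\alpha\}.
\]
Here $\bbP^*$ and $\bbE^*$ integrate over $w$ only, so $\cv$ is a function of the
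available curves. The test rejects when $T_n>\cv$.

\subsection{Theoretical properties}

The law of the curves may change with $n$. The constants in the following
conditions may not.

\begin{Condition}\label{c.mix}
The coefficients $\alpha(m)=\sup|\bbP(E\cap F)-\bbP(E)\bbP(F)|$, where the
supremum is over all $t$, $E\in\sigma(\vep_s:s\le t)$ and
$F\in\sigma(\vep_s:s\ge t+m)$, satisfy $\alpha(m)\le C_1e^{-C_2m}$ for $m\ge1$,
with $C_1>1$ and $C_2>0$.
\end{Condition}

\begin{Condition}\label{c.var}
For all $a\in\cA$, $\sigma_n^2(a):=n\var\{\Sigma^{\vep\vep}(a)\}\ge C_3>0$.
\end{Condition}

\begin{Condition}\label{c.sub}
Each process $\vep_{t,j}(\cdot)$ is taken in a separable version. For some
$\kappa\in(0,1]$ and $u_0\in\cU$, and all $t,j,u,v$, we have
$\|\vep_{t,j}(u)-\vep_{t,j}(v)\|_{\psi_2}\le C_4|u-v|^\kappa$ and
$\|\vep_{t,j}(u_0)\|_{\psi_2}\le C_5$.
\end{Condition}

\begin{Condition}\label{c.ker}
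The kernel $\cW:\bbR\to[-1,1]$ is even, $|\cW(x)-1|\le C_6|x|$ for all $x$, and
$|\cW(x)|\le C_6|x|^{-\vartheta}$ for some $\vartheta>1$ and all $x\ne0$.
\end{Condition}

\begin{Condition}\label{c.rate}
For some $\gamma_1>1/2$ and $\gamma_2,\gamma_3>0$, and for each pair
$xy\in\{\vep\delta,\delta\vep,\delta\delta\}$,
\[
\|\Sigma^{xy}\|_\infty=\Op\{n^{-\gamma_1}\log^{\gamma_2}(np)\},\qquad
\|g^{xy}\|_\infty=\Op\{n^{-\gamma_3}\log^{\gamma_2}(np)\}.
\]
\end{Condition}

\begin{remark}\rm
Conditions \ref{c.mix}--\ref{c.sub} are those of \citet{CJQY}. Conditions
\ref{c.ker} and \ref{c.rate} follow from theirs: they ask for a bounded
continuous derivative of $\cW$ with $\cW(0)=1$, and they have $\log p$ in place
of $\log(np)$. Fourth moments need not be stationary.
\end{remark}

\begin{theorem}\label{thm.size}
Assume Conditions {\rm\ref{c.mix}--\ref{c.rate}}. Let $b_n\asymp n^\rho$ with
$\rho\in(0,1)$, and let $\log p\ll n^\iota$, where
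\begin{equation}\label{iota}
\iota=\min\Big\{\frac1{18},\ \frac\rho2,\ \frac{1-\rho}6,\
\frac{2\gamma_1-1}{2\gamma_2+1},\ \frac{2\gamma_3}{2\gamma_2+1}\Big\}.
\end{equation}
Then $\bbP_{H_0}(T_n>\cv)\to\alpha$ as $n\to\infty$.
\end{theorem}

The bootstrap part of the proof does not use $H_0$, so the power result takes
only a few more lines. Write $\bar\sigma_n=\sup_{a\in\cA}\sigma_n(a)$.

\begin{theorem}\label{thm.power}
Assume Conditions {\rm\ref{c.mix}--\ref{c.rate}}, with $b_n$ and $p$ as in
Theorem~{\rm\ref{thm.size}}. If
$\|\Sigma\|_\infty\ge3\bar\sigma_n\{\log(np)/(\kappa n)\}^{1/2}$, then
$\bbP(T_n>\cv)\to1$ as $n\to\infty$.
\end{theorem}

\begin{remark}\rm
These statements contain Theorems 1 and 2 of \citet{CJQY}. Those assume in
addition that $\rho<(\vartheta-1)/(3\vartheta-2)$ and that $p\ge n^\upsilon$ for
some $\upsilon>0$, and they assert that a suitable
$\iota=\iota(\rho,\vartheta,\gamma_1,\gamma_2,\gamma_3)>0$ exists. When
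$p\ge n^\upsilon$ we have $\log(np)\le(1+1/\upsilon)\log p$. Hence their signal
condition $\|\Sigma\|_\infty\ge\check C\bar\sigma_n(n^{-1}\log p)^{1/2}$ implies
ours once $\check C\ge3\{(1+1/\upsilon)/\kappa\}^{1/2}$.
\end{remark}

\section{Discussion}\label{sec.disc}

The bandwidth enters the proof through a bias of order $b_n^{-1}$ and a
fluctuation of order $(b_n/n)^{1/2}$, up to logarithms. Both are computed from
the law of the multipliers, which is why every $\rho\in(0,1)$ is admissible.

We have not optimized \eqref{iota}. The theorems of \citet{CJQY} leave $\iota$
unspecified, but their intermediate Gaussian approximation allows
$\log p\ll n^{2/21}$, and we do not recover that exponent. Their verification of
Condition~\ref{c.rate} for smoothed curves and for factor model residuals is a
separate matter and is not reproved here.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorems \ref{thm.size} and \ref{thm.power}}\label{app.A}

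\subsection{Preliminaries}

We work under Conditions \ref{c.mix}--\ref{c.rate}, with $b_n$ and $p$ as in
Theorem~\ref{thm.size} and $n$ large. The null hypothesis is assumed only where
stated. Rescale so that $\cU=[0,1]$, and put $\lambda=\log(np)$, so that
$\lambda\ll n^\iota$. The first three entries of \eqref{iota} give
\begin{equation}\label{growth}
\frac{\lambda^{17/2}(\log n)^{3/2}}{\sqrt n}+\frac{\lambda^2}{b_n}
+\lambda^3\sqrt{\frac{b_n}n}\to0.
\end{equation}
Since $\Sigma^{xy}$ and $g^{xy}$ are bilinear in $(x,y)$, the last two entries
and Condition~\ref{c.rate} give
\begin{equation}\label{contam}
\sqrt n\,\|\Sigma^{\hat\vep\hat\vep}-\Sigma^{\vep\vep}\|_\infty
+\|g^{\hat\vep\hat\vep}-g^{\vep\vep}\|_\infty=\op(\lambda^{-1/2}).
\end{equation}
Condition~\ref{c.ker} gives
\begin{equation}\label{kernel}
|\Xi_{st}-1|\lesssim|s-t|/b_n,\qquad
\|\Xi\|_{\rm op}\le\sum_{h\in\mathbb Z}|\cW(h/b_n)|\lesssim b_n.
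\end{equation}
Stochastic orders refer to the joint law of the curves and the multipliers. By
Markov's inequality, $Z_n=\op(1)$ implies $\bbP^*(|Z_n|>\epsilon)=\op(1)$ for
each $\epsilon>0$, and $\bbE^*|Z_n|=\op(1)$ implies $Z_n=\op(1)$.

We use three standard inequalities.
\begin{itemize}
\item[(I1)] If $U$ and $V$ are measurable with respect to two $\sigma$-fields
with mixing coefficient $\alpha_0$, then
$|\cov(U,V)|\le12\alpha_0^{1/2}\|U\|_4\|V\|_4$ \citep{Davydov}.
\item[(I2)] For $r\in\{1,2\}$, $q\ge1$ and any random variables
$Z_1,\ldots,Z_k$, we have
$\|\max_i|Z_i|\|_q\le C_q\{\log(2k)\}^{1/r}\max_i\|Z_i\|_{\psi_r}$
\citep[Section 2.2]{VW}.
\item[(I3)] If $G\in\bbR^d$ is centered Gaussian with all variances at least
$\sigma^2>0$, then
$\bbP(x<|G|\le x+s)\le s\sigma^{-1}\{\sqrt{2\log(2d)}+2\}$ for $x\in\bbR$ and
$s>0$. This is Nazarov's inequality \citep[Theorem 1]{CCK17} for $(G,-G)$.
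\end{itemize}

For $f\in C^3(\bbR^d)$ and $r\in[3]$, let
\[
\|f\|_{(r)}=\max_{q\in[r]}\ \sup_z\sum_{i_1,\ldots,i_q}
|\partial_{i_1}\cdots\partial_{i_q}f(z)|.
\]
For $\beta\ge1$, the smooth maximum
$F_\beta(z)=\beta^{-1}\log\sum_{i=1}^d(e^{\beta z_i}+e^{-\beta z_i})$ satisfies
\begin{equation}\label{soft}
|z|\le F_\beta(z)\le|z|+\beta^{-1}\log(2d),\qquad
\|F_\beta\|_{(r)}\le8\beta^{r-1}.
\end{equation}
To see the second bound, draw $\nu$ from the $2d$ signed coordinate vectors with
probabilities proportional to $e^{\beta\langle\nu,z\rangle}$. Then
$\nabla F_\beta=\bbE\nu$, and
$\nabla^rF_\beta=\beta^{r-1}\bbE(\nu-\bbE\nu)^{\otimes r}$ for $r=2,3$.

Call a sequence $Y_1,\ldots,Y_N$ of centered random vectors {\it $K$-regular},
where $K\ge1$, if every coordinate has $\psi_1$ norm at most $K$ and the mixing
coefficient at lag $m$ is at most $C_1e^{-C_2(m-L)}$. With $c=C_2/2$, (I1) then
gives
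\begin{equation}\label{decay}
|\bbE(Y_sY_t^{\T})|\lesssim K^2e^{-c|s-t|}.
\end{equation}
For $a=(\ell,j,k,u,v)$, define
\begin{gather*}
X_t(a)=\vep_{t,j}(u)\vep_{t+\ell,k}(v)-\Sigma(a),\\
S(a)=\frac1{\sqrt N}\sum_{t=1}^NX_t(a),\qquad
S^*(a)=\frac1{\sqrt N}\sum_{t=1}^Nw_tX_t(a).
\end{gather*}
Let $\cU_m=2^{-m}\mathbb Z\cap[0,1]$ and $J=\lceil\kappa^{-1}\log_2n\rceil$. The
{\it grid} is $[L]\times[p]^2\times\cU_J^2$, and its cardinality $d$ satisfies
\begin{equation}\label{logd}
\log d\le2\lambda/\kappa+\log(9L).
\end{equation}
Bold letters, such as $\bX_t$, $\bS$ and $\bS^*$, denote restrictions to the grid,
viewed as vectors in $\bbR^d$. Since
$\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$, Conditions \ref{c.mix} and
\ref{c.sub} show that $\{\bX_t\}$ is $K$-regular with $K\lesssim1$. The same is
true of the sequence $\{\vep_{t,j}(u):j\in[p],u\in\cU_J\}$, $t\in[n]$. Finally,
let $\bG\sim\mathcal N\{0,\cov(\bS)\}$.

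\subsection{Approximation results}

The first lemma is the main tool. In it, $N\ge3$ and $d\ge1$ are arbitrary.

\begin{lemma}\label{lem.swap}
Let $Y_1,\ldots,Y_N\in\bbR^d$ be $K$-regular, and put $S_Y=N^{-1/2}\sum_tY_t$.
For every centered Gaussian $G\in\bbR^d$ and every $f\in C^3(\bbR^d)$ with
$\|f\|_{(3)}<\infty$,
\[
|\bbE f(S_Y)-\bbE f(G)|\lesssim\|f\|_{(2)}\,|\cov(S_Y)-\cov(G)|
+\|f\|_{(3)}\frac{K^3\log^5(Nd)}{\sqrt N}.
\]
\end{lemma}

The lemma also supplies the one maximal inequality for mixing sums that we need.
Take $f=F_1$ and $\cov(G)=\cov(S_Y)$. By \eqref{soft}, \eqref{decay} and (I2),
\begin{equation}\label{maximal}
\bbE|S_Y|\lesssim\log(Nd)\qquad\text{if } K\lesssim1\text{ and }
\log^5(Nd)\lesssim\sqrt N.
\end{equation}

The second lemma compares $\bS$ and $\bS^*$ with $\bG$. The third relates them to
the test.

\begin{lemma}\label{lem.boot}
Let $f=f_n:\bbR^d\to[0,1]$ be nonrandom $C^3$ functions with
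$\|f\|_{(r)}=O(\lambda^{3r/2-1})$ for $r\in[3]$. Then
$\bbE f(\bS)=\bbE f(\bG)+o(1)$ and $\bbE^*f(\bS^*)=\bbE f(\bG)+\op(1)$.
\end{lemma}

\begin{lemma}\label{lem.reduce}
Let $R=\sqrt n(\Sigma^{\vep\vep}-\Sigma)-S$. Then
{\rm(i)} $\sup_{a\in\cA}\|R(a)\|_2\lesssim n^{-1/2}$;
{\rm(ii)} $T_n=|\bS|+\op(\lambda^{-1/2})$ under $H_0$; and
{\rm(iii)} $T_n^*=|\bS^*|+\op(\lambda^{-1/2})$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm.size}}

By Lemma~\ref{lem.reduce}(i), the coordinate $a$ of $\bG$ has standard deviation
$\sigma_n(a)+O(n^{-1/2})$, uniformly in $a$. Condition~\ref{c.var}, (I3) and
\eqref{logd} therefore give
\begin{equation}\label{anti}
\sup_x\bbP(x<|\bG|\le x+s)\lesssim s\sqrt\lambda,\qquad s>0.
\end{equation}

Fix $\epsilon\in(0,1)$, and set $s=\epsilon\lambda^{-1/2}$ and
$\beta=s^{-1}\log(2d)$. Fix a smooth $\phi:\bbR\to[0,1]$ that equals $1$ on
$(-\infty,0]$ and $0$ on $[1,\infty)$, and put
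$f_x(z)=\phi[\{F_\beta(z)-x\}/s]$. By \eqref{soft} and the chain rule,
\[
I(|z|\le x-s)\le f_x(z)\le I(|z|\le x+s),\qquad
\|f_x\|_{(r)}\lesssim s^{-1}\beta^{r-1}\lesssim\epsilon^{-r}\lambda^{3r/2-1}.
\]
Let $x=x_n$ be any nonrandom sequence. Lemma~\ref{lem.reduce}(iii),
Lemma~\ref{lem.boot} and \eqref{anti} yield
\begin{align*}
\bbP^*(T_n^*\le x)&\le\bbP^*(|\bS^*|\le x+s)+\op(1)
\le\bbE^*f_{x+2s}(\bS^*)+\op(1)\\
&\le\bbP(|\bG|\le x+3s)+\op(1)\le\bbP(|\bG|\le x)+C\epsilon+\op(1).
\end{align*}
The function $f_{x-2s}$ gives the matching lower bound. Under $H_0$ the same
steps apply to $T_n$ and $\bS$, by Lemma~\ref{lem.reduce}(ii). As $\epsilon$ is
arbitrary,
\begin{align}
\bbP^*(T_n^*\le x_n)&=\bbP(|\bG|\le x_n)+\op(1),\label{cdf.boot}\\
\bbP_{H_0}(T_n\le x_n)&=\bbP(|\bG|\le x_n)+o(1).\label{cdf.stat}
\end{align}

The law of $|\bG|$ is continuous, so for $\tau\in(0,1)$ there is $q_n(\tau)>0$
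with $\bbP\{|\bG|>q_n(\tau)\}=\tau$. Fix $0<\tau<\alpha<\tau'<1$. Applying
\eqref{cdf.boot} at $q_n(\tau)$ and $q_n(\tau')$ shows that, with or without
$H_0$,
\begin{equation}\label{sandwich}
\bbP\{q_n(\tau')\le\cv\le q_n(\tau)\}\to1.
\end{equation}
By \eqref{cdf.stat}, $\tau-o(1)\le\bbP_{H_0}(T_n>\cv)\le\tau'+o(1)$. Now let
$\tau$ and $\tau'$ tend to $\alpha$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm.power}}

The Gaussian tail bound, a union bound and \eqref{logd} give
\[
q_n(\alpha/2)\le\{\bar\sigma_n+O(n^{-1/2})\}\sqrt{2\log(4d/\alpha)}
\le\{2+o(1)\}\bar\sigma_n\sqrt{\lambda/\kappa}.
\]
Choose a nonrandom $a_n\in\cA$ with
$|\Sigma(a_n)|\ge\|\Sigma\|_\infty-n^{-1/2}$. Both $S(a_n)$ and $R(a_n)$ are
bounded in $L^2$, by \eqref{decay} and Lemma~\ref{lem.reduce}(i). Hence, by
\eqref{contam},
\[
T_n\ge\sqrt n\,|\Sigma(a_n)|-|S(a_n)|-|R(a_n)|-\op(1)
\ge3\bar\sigma_n\sqrt{\lambda/\kappa}-\Op(1).
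\]
Since $\bar\sigma_n^2\lambda\ge C_3\lambda\to\infty$, the claim follows from
\eqref{sandwich} with $\tau=\alpha/2$. \hfill$\Box$

\section{Proofs of the lemmas}\label{app.B}

\subsection{Proof of Lemma \ref{lem.swap}}

Put $\xi_t=Y_t/\sqrt N$, $\Gamma_{st}=\bbE(\xi_s\xi_t^{\T})$ and
$\Lambda=\log(Nd)$. All time indices lie in $[N]$. Let $\{\zeta_t\}$ be a
centered jointly Gaussian sequence, independent of $\{\xi_t\}$, with
$\bbE(\zeta_s\zeta_t^{\T})=\Gamma_{st}$. Let $M=\max_t\max(|\xi_t|,|\zeta_t|)$.
By \eqref{decay} and (I2),
\begin{equation}\label{sizes}
|\Gamma_{st}|\lesssim K^2N^{-1}e^{-c|s-t|},\qquad
\|M\|_3\lesssim K\Lambda N^{-1/2}.
\end{equation}
For any matrix $Q$, the mean value theorem gives
\begin{equation}\label{lip}
|\langle\nabla^2f(x)-\nabla^2f(y),Q\rangle|\le\|f\|_{(3)}|x-y|\,|Q|.
\end{equation}
Set
\[
Z=\sum_t\zeta_t,\quad U_t=\sum_{s<t}\xi_s+\sum_{s>t}\zeta_s,\quad
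H_t=\bbE\nabla^2f(U_t),\quad\theta=\|f\|_{(3)}K^3\Lambda^5N^{-3/2}.
\]
We show below that, uniformly in $t$,
\begin{align}
\bbE\{f(U_t+\xi_t)-f(U_t)\}
&=\Big\langle H_t,\ \tfrac12\Gamma_{tt}+\sum_{s<t}\Gamma_{st}\Big\rangle
+O(\theta),\label{step.xi}\\
\bbE\{f(U_t+\zeta_t)-f(U_t)\}
&=\Big\langle H_t,\ \tfrac12\Gamma_{tt}+\sum_{s>t}\Gamma_{st}\Big\rangle
+O(\theta).\label{step.zeta}
\end{align}
Subtract and sum over $t$. The left side telescopes, because
$U_t+\xi_t=U_{t+1}+\zeta_{t+1}$. As $H_s$ is symmetric and
$\Gamma_{ts}=\Gamma_{st}^{\T}$, we obtain
\[
\bbE f(S_Y)-\bbE f(Z)=\sum_{s<t}\langle H_t-H_s,\Gamma_{st}\rangle+O(N\theta).
\]
Since $|U_t-U_s|\le2(t-s)M$, \eqref{sizes} and \eqref{lip} show that this sum
over pairs is also $O(N\theta)$. To pass from $Z$ to $G$, take them independent.
Gaussian integration by parts gives, for $0<r<1$,
\[
\frac{\rm d}{{\rm d}r}\bbE f(\sqrt rZ+\sqrt{1-r}\,G)
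=\tfrac12\big\langle\bbE\nabla^2f(\sqrt rZ+\sqrt{1-r}\,G),\,
\cov(Z)-\cov(G)\big\rangle.
\]
As $\cov(Z)=\cov(S_Y)$, integrating over $r$ proves the lemma.

\medskip
\noindent\underline{Proof of \eqref{step.zeta}.} Condition on $\{\xi_s\}$ and
integrate by parts in the Gaussian variables. The left side of
\eqref{step.zeta} equals
\[
\int_0^1\bbE\langle\nabla f(U_t+r\zeta_t),\zeta_t\rangle\,{\rm d}r
=\int_0^1\Big\langle\bbE\nabla^2f(U_t+r\zeta_t),\
r\Gamma_{tt}+\sum_{s>t}\Gamma_{st}\Big\rangle\,{\rm d}r.
\]
By \eqref{sizes} and \eqref{lip}, replacing the expected Hessian by $H_t$ costs
$O(\theta)$.

\medskip
\noindent\underline{Proof of \eqref{step.xi}.} Let
$m=\lceil c^{-1}\log(Nd^2)\rceil\lesssim\Lambda$, and put
\[
V=\sum_{t-m\le s<t}\xi_s,\qquad V'=\sum_{t-2m\le s<t}\xi_s,\qquad
Q=(V+\tfrac12\xi_t)\xi_t^{\T}.
\]
Write
$f(U_t+\xi_t)-f(U_t)=\int_0^1\langle\nabla f(U_t+r\xi_t),\xi_t\rangle\,{\rm d}r$
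and expand the gradient about $U_t-V$, with integral remainder. Every Hessian in
the remainder is evaluated within distance $(2m+1)M$ of $U_t-V'$. So \eqref{lip}
gives
\[
f(U_t+\xi_t)-f(U_t)=\langle\nabla f(U_t-V),\xi_t\rangle
+\langle\nabla^2f(U_t-V'),Q\rangle+O(\|f\|_{(3)}m^2M^3).
\]
The last term has expectation $O(\theta)$.

Now condition on $\{\zeta_s\}$. In each inner product, the left factor is bounded
and depends only on dates more than $m$ steps before those in the right factor.
By (I1), applied entry by entry, the two expectations factorize with total error
at most
\[
C\|f\|_{(3)}e^{-cm}\big(dKN^{-1/2}+d^2mK^2N^{-1}\big)\lesssim\theta.
\]
Since $\bbE\xi_t=0$, averaging over $\{\zeta_s\}$ shows that the left side of
\eqref{step.xi} is
\[
\langle\bbE\nabla^2f(U_t-V'),\bbE Q\rangle+O(\theta),\qquad
\bbE Q=\tfrac12\Gamma_{tt}+\sum_{t-m\le s<t}\Gamma_{st}.
\]
Here $|\bbE Q|\lesssim K^2/N$ and $|V'|\le2mM$, so replacing the expected Hessian
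by $H_t$ costs $O(\theta)$. Adding the terms with $s<t-m$ costs at most
$C\|f\|_{(3)}K^2N^{-1}e^{-cm}\lesssim\theta$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem.boot}}

Lemma~\ref{lem.swap} gives
$\bbE f(\bS)-\bbE f(\bG)=O(\lambda^{17/2}n^{-1/2})$, which is $o(1)$ by
\eqref{growth}.

For the second assertion, put $f_0=f-\bbE f(\bG)$ and $h(x,y)=f_0(x)f_0(y)$.
Since $|f_0|\le1$, the product rule gives $\|h\|_{(r)}=O(\lambda^{3r/2-1})$. If
$\bG'$ is an independent copy of $\bG$, then $\bbE h(\bG,\bG')=0$. Let
$\bS^{(1)}$ and $\bS^{(2)}$ be the values of $\bS^*$ for the same curves and two
independent draws $w^{(1)}$ and $w^{(2)}$ of the multipliers. Given the curves,
they are independent and identically distributed. Therefore
\begin{equation}\label{two}
\bbE\big[\{\bbE^*f(\bS^*)-\bbE f(\bG)\}^2\big]
=\bbE h(\bS^{(1)},\bS^{(2)})-\bbE h(\bG,\bG').
\end{equation}

We evaluate the right side by conditioning on the multipliers. The vectors
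$Y_t=(w_t^{(1)}\bX_t,w_t^{(2)}\bX_t)\in\bbR^{2d}$ then form a $K$-regular
sequence with $K=C(1+|w^{(1)}|+|w^{(2)}|)$, and
$\bbE K^3\lesssim(\log n)^{3/2}$ by (I2). Let $\Delta$ be the largest absolute
entry of the difference between the conditional covariance matrix of
$(\bS^{(1)},\bS^{(2)})$ and the covariance matrix of $(\bG,\bG')$. Apply
Lemma~\ref{lem.swap} and average over the multipliers. This shows that
\eqref{two} is
\[
O\{\lambda^2\,\bbE\Delta+\lambda^{17/2}(\log n)^{3/2}n^{-1/2}\}.
\]
By \eqref{growth}, it is now enough to prove
\begin{equation}\label{Delta}
\bbE\Delta\lesssim b_n^{-1}+\lambda\sqrt{b_n/n}.
\end{equation}

\noindent\underline{Proof of \eqref{Delta}.} Fix grid points $a,a'$ and
$i,i'\in\{1,2\}$. The corresponding conditional covariance is
\[
Q=N^{-1}(w^{(i)})^{\T}\Omega\,w^{(i')},\qquad
\Omega_{st}=\bbE\{X_s(a)X_t(a')\}.
\]
By \eqref{decay}, $|\Omega_{st}|\lesssim e^{-c|s-t|}$, and hence
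$\|\Omega\|_{\rm op}\lesssim1$. If $i\ne i'$, then $\bbE Q=0$. If $i=i'$, then
\eqref{kernel} gives
\[
\bbE Q=N^{-1}\sum_{s,t}\Xi_{st}\Omega_{st}=\cov\{S(a),S(a')\}+O(b_n^{-1}).
\]
In both cases $\bbE Q$ is within $O(b_n^{-1})$ of the corresponding covariance of
$(\bG,\bG')$.

Write $w^{(i)}=\Xi^{1/2}z^{(i)}$, with $z=(z^{(1)},z^{(2)})$ standard Gaussian.
Then $Q=z^{\T}Dz$, where the only nonzero block of $D$ is
$N^{-1}\Xi^{1/2}\Omega\,\Xi^{1/2}$. By \eqref{kernel} and ${\rm tr}\,\Xi=N$,
\[
\|D\|_{\rm F}\le N^{-1}\|\Xi\|_{\rm op}^{1/2}\|\Omega\|_{\rm op}
({\rm tr}\,\Xi)^{1/2}\lesssim\sqrt{b_n/n}.
\]
Moreover, $\|Q-\bbE Q\|_{\psi_1}\lesssim\|D\|_{\rm F}$. To see this, diagonalize
the symmetric part of $D$ and use $\bbE e^{x(z_1^2-1)}\le e^{2x^2}$ for
$|x|\le1/4$. Applying (I2) to the $4d^2$ variables $Q-\bbE Q$ proves
\eqref{Delta}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem.reduce}}

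We begin with the discretization. By Condition~\ref{c.sub} and Kolmogorov's
criterion, the curves are almost surely continuous. Let
$\pi_mu=2^{-m}\lfloor2^mu\rfloor$, and put
\[
\omega=\max_{t,j}\sup_u|\vep_{t,j}(u)-\vep_{t,j}(\pi_Ju)|,\qquad
B=\max_{t,j}\sup_u|\vep_{t,j}(u)|.
\]
The points $\pi_{m-1}u$ and $\pi_mu$ are equal or adjacent in $\cU_m$.
Telescoping over $m>J$ and using (I2) at each level gives
\[
\bbE\omega\lesssim\sum_{m>J}2^{-m\kappa}\sqrt{\lambda+m}
\lesssim\frac{\sqrt\lambda}n,\qquad
\bbE B\lesssim\sqrt\lambda+\bbE\omega\lesssim\sqrt\lambda.
\]
Moving $(u,v)$ to $(\pi_Ju,\pi_Jv)$ changes each $\eta_t^{\vep\vep}(a)$ by at most
$8B\omega$. It therefore changes $\sqrt n\,\Sigma^{\vep\vep}(a)$ and
$g^{\vep\vep}(a)$ by at most
$16\sqrt n(1+|w|)B\omega=\Op(\lambda^{3/2}n^{-1/2})$. With \eqref{growth} and
\eqref{contam}, we get
\begin{equation}\label{round}
T_n=\sqrt n\,|\boldsymbol\Sigma^{\vep\vep}|+\op(\lambda^{-1/2}),\qquad
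T_n^*=|\mathbf g^{\vep\vep}|+\op(\lambda^{-1/2}).
\end{equation}

It remains to remove the sample centering. Let $\bar\vep^{\,\ell-}$ and
$\bar\vep^{\,\ell+}$ be the averages of the first and of the last $n-\ell$
curves. Expanding the product in $\eta_t^{\vep\vep}$ gives
\begin{align}
R(a)={}&\Big(\frac{\sqrt{nN}}{n-\ell}-1\Big)S(a)
+\frac{\sqrt n}{n-\ell}\sum_{t=N+1}^{n-\ell}X_t(a)\notag\\
&+\sqrt n\,\big\{\bar\vep_j(u)\bar\vep_k(v)
-\bar\vep_j^{\,\ell-}(u)\bar\vep_k(v)
-\bar\vep_j(u)\bar\vep_k^{\,\ell+}(v)\big\}.\label{expand}
\end{align}
The coefficient of $S(a)$ is $O(1/n)$, and the sum has fewer than $L$ terms.

\medskip
\noindent\underline{Proof of (i).} The first line of \eqref{expand} is
$O(n^{-1/2})$ in $L^2$. For the second line, it suffices that each average is
$O(n^{-1/2})$ in $L^4$. Write $Z_t=\vep_{t,j}(u)$ and let
$t_1\le t_2\le t_3\le t_4$. Splitting off the first or the last factor by (I1),
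and taking the geometric mean of the two bounds, gives
\[
|\bbE(Z_{t_1}Z_{t_2}Z_{t_3}Z_{t_4})|\lesssim e^{-c(t_2-t_1)/2-c(t_4-t_3)/2}.
\]
The sum over all such quadruples in $[n]$ is $O(n^2)$, as required.

\medskip
\noindent\underline{Proof of (ii).} Let $A$ be the largest absolute value of the
averages $\bar\vep_j(u)$ and $\bar\vep_j^{\,\ell\pm}(u)$ over $\ell\in[L]$,
$j\in[p]$ and $u\in\cU_J$. By \eqref{maximal},
\[
A=\Op(\lambda n^{-1/2}),\qquad|\bS|=\Op(\lambda).
\]
Also $|X_t(a)|\le B^2+C=\Op(\lambda)$. Hence \eqref{expand} gives
$|\mathbf R|=\Op(\lambda^2n^{-1/2})=\op(\lambda^{-1/2})$. Under $H_0$ we have
$\sqrt n\,\boldsymbol\Sigma^{\vep\vep}=\bS+\mathbf R$, and (ii) follows from
\eqref{round}.

\medskip
\noindent\underline{Proof of (iii).} On the grid, $\eta_t^{\vep\vep}$ differs
from $X_t+\Sigma$ by at most $3AB$. So
$\mathbf g^{\vep\vep}-\bS^*=N^{-1/2}\sum_tw_t\br_t$, where the vectors
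$\br_t=\boldsymbol\eta_t^{\vep\vep}-\bar{\boldsymbol\eta}^{\vep\vep}-\bX_t$
depend only on the curves and satisfy
\[
\max_t|\br_t|\le6AB+N^{-1/2}|\bS|=\Op(\lambda^{3/2}n^{-1/2}).
\]
Given the curves, each coordinate of $\mathbf g^{\vep\vep}-\bS^*$ is centered
Gaussian with variance at most $\|\Xi\|_{\rm op}\max_t|\br_t|^2$. By (I2),
\eqref{kernel} and \eqref{growth},
\[
\bbE^*|\mathbf g^{\vep\vep}-\bS^*|\lesssim\sqrt{\lambda b_n}\,\max_t|\br_t|
=\Op\big(\lambda^2\sqrt{b_n/n}\big)=\op(\lambda^{-1/2}).
\]
Together with \eqref{round}, this proves (iii). \hfill$\Box$

\end{document}
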